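# The Price of Best-of-both-worlds Guarantees for Bandits with Random Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every distribution of i.i.d. feedback delays, how much stochastic regret a bandit algorithm must pay for a given adversarial guarantee. The price is an explicit sum involving the reciprocal of the delay distribution function. We prove that it is unavoidable, arm by arm, and give a reduction that attains it within logarithmic factors without being told the distribution. As a consequence, optimal best-of-both-worlds algorithms need not exist under delays. For one delay distribution, adversarial regret of about $T^{1/2}$ and stochastic regret of about $T^{1/4}$ are each attainable, but every algorithm attaining the former has regret close to $T^{1/2}$ on the same stochastic instances. The reduction also gives best-of-both-worlds guarantees when a constant fraction of the observations never arrives, where earlier bounds are linear in $T$.

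## 1 Introduction

**Table 1.** Regret bounds, up to constants. There are $K$ arms with gaps $\Delta_i$, and $\sigma_{\max}$ is the largest number of simultaneously outstanding observations. We write $\Lambda=\min_{\mathcal S}(\lvert\mathcal S\rvert+\sqrt{D_{\bar{\mathcal S}}\log K})$, where $D_{\bar{\mathcal S}}$ is the total delay outside the set of rounds $\mathcal S$. The $q$-quantile of the delay is $d(q)$, and $S^*$ counts skipped rounds. The terms $U$ and $P$ are defined in Section 4.

| Paper | Adversarial regret | Stochastic regret |
|---|---|---|
| Lancewicki et al. (2021) | none | $\min_q\{\sum_i\frac{\log T}{q\Delta_i}+d(q)\}$ |
| Zimmert and Seldin (2020) | $\sqrt{KT}+\Lambda$ | no improved bound |
| Masoudian et al. (2024) | $\sqrt{KT}+\Lambda+S^*+K\sigma_{\max}$ | $\sum_i(\frac{\log T}{\Delta_i}+\frac{\sigma_{\max}}{\Delta_i\log K})+S^*+K\sigma_{\max}$ |
| Schlisselberg et al. (2025) | $\sqrt{KT\log T}+\Lambda$ | $\sum_i(\frac{\log T}{\Delta_i}+\frac{\sigma_{\max}\Delta_i}{K})$ |
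| Theorem 1 (i.i.d. delays) | $B\sqrt{\log T}$, for any attainable $B$ | $U+\log T\sum_iP(\Delta_i,1000B)$ |
| Theorem 2 (i.i.d. delays) | if at most $B$ | then at least $\sum_iP(\Delta_i,1000B)$ |

A best-of-both-worlds algorithm is near-optimal for both stochastic and adversarial losses without knowing which it faces. With immediate feedback such algorithms exist (Bubeck and Slivkins, 2012; Zimmert and Seldin, 2021). We ask whether this remains true when the feedback is delayed.

The evidence so far has been positive. Joulani et al. (2013) bounded the cost of delay for stochastic losses, and Zimmert and Seldin (2020) did so for adversarial losses. Masoudian et al. (2022) handled both with one algorithm, given the maximal delay. Masoudian et al. (2024) removed that requirement and obtained robustness to a few excessive delays. They argued that the number of outstanding observations governs the combined problem, just as it governs each regime alone. Schlisselberg et al. (2025) then matched the known lower bounds of both regimes within logarithmic factors.

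Those lower bounds concern particular delays: constant ones in the stochastic regime, and non-increasing sequences in the adversarial regime (Masoudian et al., 2022). Random delays can be much easier, because the observations that arrive early are a representative sample of those still missing. Lancewicki et al. (2021) exploit this for stochastic losses. The natural benchmark in each regime is therefore the best regret attainable under the delay distribution at hand.

Under this benchmark the two regimes conflict. Identifying the best stochastic arm is done once, and old observations are as useful for it as fresh ones. Guaranteeing adversarial regret $B$ requires checking repeatedly that no discarded arm has become good. A sudden change must be noticed within about $B$ rounds, so only fast observations can reveal it. If these are rare, each check takes many pulls of a bad arm.

Other conflicts between the regimes are known for high-probability guarantees (Auer and Chiang, 2016) and for switching costs (Amir et al., 2022). The conflict shown here concerns ordinary pseudo-regret against an oblivious adversary, and it is caused by delay alone.

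Our contributions are as follows.

1. For every delay distribution, we give an explicit lower bound on the stochastic regret of any algorithm with adversarial regret $B$ (Theorem 2).
2. We match it within logarithmic factors by a reduction that applies to any adversarial algorithm (Theorem 1 and Corollary 3).
3. We show that adversarial optimality can nearly square the stochastic regret, and that this is the largest possible loss for equal gaps (Theorem 4).
4. We extend robustness to excessive delays from a few outliers to any constant fraction of the rounds, when the delays are i.i.d. (Corollary 5).

## 2 Problem setting

There are $T\ge3$ rounds and $2\le K\le T$ arms, and we write $L=\log T$. In round $t$ the learner draws $I_t$ from a distribution $x_t$ and suffers $\ell_{t,I_t}$, where $\ell_t\in[0,1]^K$. The pair $(t,\ell_{t,I_t})$ is revealed at the end of round $t+d_t$.

The delays $d_t\in\{0,1,\dots,\infty\}$ are i.i.d. and independent of the losses and of the learner's random bits. We set $F(a)=\mathbb P(d_t\le a)$ and make no assumption on $F$. The pseudo-regret is
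$$\overline{Reg}_T=\max_i\ \mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i}).$$

In the *adversarial* regime the losses are an arbitrary fixed sequence. For a positive integer $B$, an algorithm is **$B$-robust** (for the given $K,T,F$) if $\overline{Reg}_T\le B$ on every such sequence. The guarantee extends to random sequences by averaging, and to shorter games by padding with zero losses.

In the *stochastic* regime the vectors $\ell_t$ are i.i.d. with mean $\mu$ and a unique best arm $i^*$. The gaps are $\Delta_i=\mu_i-\mu_{i^*}$, and $\Delta_{\min}$ and $\Delta_{\max}$ are the smallest and largest positive gaps. We denote by $\mathcal E_\Delta$ the $K$ Bernoulli instances in which one arm has mean $\frac12$ and the others have mean $\frac12+\Delta$.

The expected number of observations received within $t$ rounds, and the time needed to collect $n$ of them, are
$$N(t)=\sum_{a=0}^{t-1}F(a),\qquad \tau(n)=\min\big(\{t\ge1:N(t)\ge n\}\cup\{T\}\big).$$
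Since $F$ is nondecreasing, $N(jt)\ge jN(t)$ for integers $j\ge 1$. Hence
$$\tau(cn)\le\lceil c\rceil\,\tau(n)\quad\text{for all }c>0. \tag{1}$$
We write $a\vee b=\max\{a,b\}$. Sums over $a<t$ start at $a=0$.

## 3 Algorithm

Algorithm 1 runs phased elimination, as in Lancewicki et al. (2021). It keeps sampling the eliminated arms and switches to an adversarial algorithm when a test fails. This architecture is due to Bubeck and Slivkins (2012) and Auer and Chiang (2016), and Schlisselberg et al. (2025) used it with delays. The new parts are the test statistic and the sampling rates. Below, $C\ge1000$ is a sufficiently large absolute constant.

> **Algorithm 1.** *Input:* a budget $B$ and a $B$-robust algorithm $\mathcal A$.
>
> Set $H=\lceil CB\sqrt L\rceil$, $A=[K]$, $r=0$, and $\gamma_i=H/T$ for all $i$. For $t=1,\dots,T$:
>
> 1. *Play.* Give each $i\notin A$ probability $\lambda_{t,i}$ and split the rest equally over $A$. Draw $I_t$ and collect the arrivals.
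> 2. *Eliminate.* Phase $r$ ends once each arm in $A$ has $n_r=\lceil640\cdot4^rL\rceil$ received observations from rounds of this phase. When it does, let $\hat\mu_i$ average the first $n_r$ of them. Remove from $A$ each $i$ with $\hat\mu_i>\min_{j\in A}\hat\mu_j+2^{-r}/4$, and set its $\gamma_i=H/T+2^{-r}/64$. Increase $r$ by one.
> 3. *Test.* If $t\ge2H$ and $\hat R_{t,i}+4Z_{t,i}>17H$ for some $i\in[K]$, run a fresh copy of $\mathcal A$ for all remaining rounds.

The tolerance of arm $i$ is $Z_{t,i}=H+\gamma_it$. At the end of a round $t\ge2H$, put $m=\lfloor t/2\rfloor$ and estimate the delay distribution by
$$\hat F_t(a)=\frac{1\vee\#\{s\le m:d_s\le a\}}{m}\quad(a\le m),\qquad \hat W_t=\sum_{a<m}\frac1{\hat F_t(a\vee H)}.$$

The sampling rate of an eliminated arm is $\lambda_{t,i}=0$ for $t\le2H$. Afterwards it is
$$\lambda_{t,i}=\min\left\{\frac1{2K},\ \frac{C^2L\,\hat W_{t-1}}{Z_{t,i}^{3/2}(\gamma_it)^{1/2}}\right\}. \tag{2}$$
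In particular, every active arm has probability at least $1/(2|A|)$.

The test statistic estimates the regret against arm $i$, including that of rounds which have not reported. With $a_s=\min\{t-s,m\}$, it is
$$\hat R_{t,i}=\sum_{2H<s\le t-Z_{t,i}}\frac{\mathbb 1(d_s\le a_s)}{\hat F_t(a_s)}\,\hat r_{s,i},\qquad \hat r_{s,i}=\ell_{s,I_s}\Big(1-\frac{\mathbb 1(I_s=i)}{x_{s,i}}\Big).$$
All these quantities are known at the end of round $t$. The weighting is that of Horvitz and Thompson (1952). Vernade et al. (2017) used a known delay distribution for a related correction in stochastic bandits.

## 4 Regret Bounds

Let $k_r=\#\{i:\Delta_i\le2^{-r}\}$. The cost of *identifying* the best arm by elimination is
$$U=\sum_{r\ge0:\ 2^{-r}\ge\Delta_{\min}}\min\{2^{-r},\Delta_{\max}\}\ \tau(k_r4^rL).$$
The price of *monitoring* an arm with gap $\Delta$ under budget $B$ is
$$P(\Delta,B)=\frac{\Delta T}{B+\Delta T}\sum_{a=0}^{T-1}\frac{1}{(B+\Delta a)\,F(a\vee B)}.$$
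It is nonincreasing in $B$. Since $B+\Delta a\ge\Delta(1+a)$, it satisfies
$$P(\Delta,B)\le\frac{1+L}{\Delta F(B)}. \tag{3}$$

**Theorem 1.** *For every $F$ and every $B$-robust $\mathcal A$, Algorithm 1 is $O(B\sqrt{\log T})$-robust. In the stochastic regime it also satisfies*
$$\overline{Reg}_T=O\Big(U+\log T\sum_{i\ne i^*}P(\Delta_i,1000B)\Big).$$

**Theorem 2.** *The following hold for every $F$, even if the learner knows $F$.*

*(a) Let $B\le T/12000$. On every Bernoulli instance with $\mu_{i^*}=\frac12$ and $\Delta_{\max}\le\frac1{400}$, every $B$-robust algorithm has*
$$\overline{Reg}_T=\Omega\Big(\sum_{i\ne i^*}P(\Delta_i,1000B)\Big).$$

*(b) For $\Delta\le\frac1{400}$, every algorithm has regret $\Omega(\Delta\,\tau(K/\Delta^2))$ on some instance in $\mathcal E_\Delta$.*

For equal gaps, the two theorems describe the whole trade-off.

**Corollary 3.** *Let $\frac1T\le\Delta\le\frac1{400}$, and let $B\le T/12000$ be such that a $B$-robust algorithm exists. Put*
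$$\Psi=\Delta\,\tau(K/\Delta^2)+K\,P(\Delta,1000B).$$
*Every $B$-robust algorithm has worst-case regret $\Omega(\Psi)$ over $\mathcal E_\Delta$. Algorithm 1 is $O(B\sqrt{\log T})$-robust and has regret $O(\Psi\log T)$ on $\mathcal E_\Delta$, simultaneously for all such $\Delta$.*

The second term of $\Psi$ can exceed the first by a power of $T$.

**Theorem 4.** *Fix $\alpha\in(0,\frac1{30})$ and let $T$ be sufficiently large. Let $K=2$ and $\Delta=T^{-1/4}$. Let each delay be $0$ with probability $q=T^{-1/2+6\alpha}$, and $d=\lceil T^{1/2+\alpha}\rceil$ otherwise.*

*(a) Some algorithm has adversarial regret $O(\sqrt T\log T)$.*

*(b) Phased elimination has regret $O(T^{1/4+\alpha}\log T)$ on $\mathcal E_\Delta$.*

*(c) Every algorithm with adversarial regret at most $T^{1/2+\alpha}/2000$ has regret $\Omega(T^{1/2-6\alpha})$ on both instances in $\mathcal E_\Delta$.*

For equal gaps, the loss is never more than quadratic, up to logarithms. To see this, let $t_0=\tau(K/\Delta^2)$, so that the unconstrained optimum is about $\Delta t_0$. If $t_0=T$, every algorithm attains it. Otherwise $t_0F(t_0)\ge K/\Delta^2$, and there are two cases.

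- If $t_0\le1000B$, then (3) gives $\Psi=O(\Delta t_0L)$, so robustness is free up to logarithms.
- If $t_0>1000B$, then any $B$-robust algorithm has regret at most $B\le Kt_0\le(\Delta t_0)^2$.

By (3), monitoring is also cheap once $B$ exceeds a constant quantile of the delay.

**Corollary 5.** *Given $d\le T$ and $q>0$ with $F(d)\ge q$, one algorithm has adversarial and stochastic regret, respectively,*
$$O\Big(\frac1q\sqrt{(K+d\log K)\,T\log T}\Big)\qquad\text{and}\qquad O\Big(\sum_{i\ne i^*}\frac{\log^2T}{q\Delta_i}+d\Big).$$

The delays above $d$ may all be infinite. If a constant fraction of them is, then $\sigma_{\max}$ and $\Lambda$ are of order $T$, and so are the earlier best-of-both-worlds bounds in Table 1.

## 5 Analysis

We prove Theorem 1 in Sections 5.1 and 5.2, Theorem 2 in Section 5.3, and Theorem 4 in Section 5.4. The corollaries are derived in Appendix D.

For Theorem 1 we study the *uninterrupted run*, in which the outcome of the test is ignored. It agrees with Algorithm 1 up to the switch. Let $\bar\ell_s=\ell_s$ in the adversarial regime and $\bar\ell_s=\mu$ in the stochastic regime, and define
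$$R_{t,i}=\sum_{s\le t}\big(\langle x_s,\bar\ell_s\rangle-\bar\ell_{s,i}\big),\qquad W_t=\sum_{a<t}\frac1{F(a\vee H)}.$$

We never need to know the minimax regret under $F$. The existence of $\mathcal A$ already implies that enough feedback arrives to run the test.

**Lemma 6 (Feasibility).** *If a $B$-robust algorithm exists and $16B\le T$, then*
$$K\sum_{a<T}\frac1{F(a\vee16B)}\le768B^2.$$

**Lemma 7 (Monitoring).** *In either regime, with probability $1-O(1/T)$, the uninterrupted run satisfies, for all $2H\le t\le T$ and all $i$,*
$$\hat W_t\le2W_{t+1}\qquad\text{and}\qquad|\hat R_{t,i}-R_{t,i}|\le4Z_{t,i}.$$

Lemma 6 is proved in Section 5.3 and Lemma 7 in Appendix A.

### 5.1 Stochastic Analysis

The following standard lemma is proved in Appendix B.

**Lemma 8 (Elimination).** *With probability $1-O(1/T)$, in the uninterrupted run:*

- *every eliminated arm has $\Delta_i/64\le\gamma_i-H/T\le\Delta_i/8$;*
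- *the active arms contribute $O(U)$ to $\sum_t\langle x_t,\Delta\rangle$.*

*The same holds if all rates $\lambda_{t,i}$ are set to zero.*

Let $\rho_t=\sum_{s\le t}\langle x_s,\Delta\rangle$ in the uninterrupted run, and suppose the events of Lemmas 7 and 8 hold.

**The cost of monitoring.** Fix an eliminated arm $i$ and write $\gamma=\gamma_i$. For each $a\ge0$,
$$\sum_{t>a}\frac1{(H+\gamma t)^{3/2}(\gamma t)^{1/2}}\le\frac1\gamma\int_{\gamma a}^\infty\frac{du}{(H+u)^{3/2}u^{1/2}}=\frac2{\gamma H}\Big(1-\sqrt{\tfrac{\gamma a}{H+\gamma a}}\Big)\le\frac2{\gamma(H+\gamma a)}.$$
Insert $\hat W_{t-1}\le2W_t$ into (2) and exchange the sums over $t$ and $a$. This gives
$$\Delta_i\sum_t\lambda_{t,i}\le4C^2L\,\frac{\Delta_i}\gamma\sum_{a<T}\frac1{(H+\gamma a)F(a\vee H)}=O\big(L\,P(\Delta_i,H)\big),$$
where the last step uses $\gamma\ge H/T+\Delta_i/64$.

The failure events contribute $O(1/T)\cdot T\Delta_{\max}=O(U)$ to $\mathbb E\rho_T$. Since $H\ge1000B$,
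$$\mathbb E\rho_T=O\Big(U+L\sum_{i\ne i^*}P(\Delta_i,1000B)\Big). \tag{4}$$

**The cost of switching.** We charge the switch to regret already incurred, as in the ski-rental argument of Banerjee et al. (2024). On the good events, $8Z_{t,i}\le16H+\Delta_it$ for every arm. If arm $i$ triggers the switch at time $t$, then
$$\rho_t-\Delta_it=R_{t,i}>17H-8Z_{t,i}\ge H-\Delta_it.$$
So $\rho_T>H\ge B$. By Markov's inequality, the switch has probability at most $\mathbb E\rho_T/B+O(1/T)$.

Conditionally on the history at the switch, the expected regret of $\mathcal A$ is at most $\min\{B,T\Delta_{\max}\}$. Therefore $\overline{Reg}_T\le2\,\mathbb E\rho_T+O(\Delta_{\max})$, and (4) gives the stochastic bound.

### 5.2 Adversarial Analysis

Let $T_0$ be the round at whose end the switch occurs, with $T_0=T$ if there is none. The event $\{s\le T_0\}$ is determined before round $s$. Hence the expected regret against arm $i$ up to round $T_0$ is $\mathbb ER_{T_0,i}$.

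Either $T_0-1<2H$, or the test was passed in round $T_0-1$. On the event of Lemma 7, both cases give $R_{T_0,i}\le17H+1$. The failure event contributes $O(1)$, and the remaining rounds contribute at most $B$. Thus $\overline{Reg}_T\le17H+B+O(1)$, which completes the proof of Theorem 1. ∎

### 5.3 Lower Bounds

As in Garivier and Moulines (2011) and Auer and Chiang (2016), we improve one arm during a period in which it is rarely observed. We shape the improvement according to $F$, placing most of it in the rounds least likely to have reported.

Fix a $B$-robust algorithm. Let $\mathbb P$ be the environment with independent Bernoulli losses of means $\frac12+\Delta_j$, where $0\le\Delta_j\le\frac1{400}$. Put $p_{s,i}=\mathbb P(I_s=i)$.

**Lemma 9.** *Let $m\le t\le T$, and let $\varepsilon_0,\dots,\varepsilon_{m-1}\in[0,\frac14]$ have sum $M$. For every arm $i$,*
$$B+\Delta_it\ \ge\ M-\sum_{a<m}\varepsilon_ap_{t-a,i}-M\sqrt{3\sum_{a<m}F(a)\varepsilon_a^2\,p_{t-a,i}}. \tag{5}$$

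*Proof.* Define $\mathbb Q$ by lowering the mean of arm $i$ by $\varepsilon_a$ in round $t-a$ for each $a<m$, and setting all losses to zero after round $t$. Robustness against arm $i$ gives
$$B\ge\sum_{a<m}\varepsilon_a\,\mathbb Q(I_{t-a}\ne i)-\Delta_it.$$

Compare the laws of the learner's view at the end of round $t$. Condition on the delays and random bits, and apply the chain rule to the observations in order of arrival. Since $I_{t-a}$ is independent of $d_{t-a}$, the loss of arm $i$ in round $t-a$ is seen with $\mathbb P$-probability $p_{t-a,i}F(a)$. Also $\mathrm{kl}(u,v)\le6(u-v)^2$ for $v\in[\frac14,\frac34]$. The divergence from $\mathbb P$ to $\mathbb Q$ is therefore
$$\mathrm{KL}\le6\sum_{a<m}F(a)\varepsilon_a^2\,p_{t-a,i}.$$
Pinsker's inequality gives $\mathbb Q(I_s=i)\le p_{s,i}+\sqrt{\mathrm{KL}/2}$ for $s\le t$, and (5) follows. ∎

Given $M>0$ and an integer $h$ with $4M\le h\le m$, we use the perturbation
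$$\varepsilon_a=\frac{M}{V\,F(a\vee h)},\qquad V=\sum_{a<m}\frac1{F(a\vee h)}.$$
Since $V\ge h/F(h)$, we have $\varepsilon_a\le M/h\le\frac14$. Moreover,
$$\sum_a\varepsilon_a=M,\qquad\sum_aF(a)\varepsilon_a^2\le M^2/V. \tag{6}$$
If $F(h)=0$, we instead take $\varepsilon_a=(M/h)\mathbb 1(a<h)$, and (6) holds with $V=\infty$.

**Proof of Lemma 6.** Take all gaps equal to zero, $t=m=T$, $M=4B$ and $h=16B$. Average (5) over $i$, using $\sum_ip_{s,i}=1$, Jensen's inequality and (6). This yields
$$\frac14\ge1-\frac1K-\sqrt{\frac{3M^2}{KV}}.$$
Since $K\ge2$, we get $KV\le48M^2=768B^2$. ∎

**Proof of Theorem 2(a).** Fix $i\ne i^*$ and write $\Delta=\Delta_i$. Consider the grid of values $m=\lfloor T/3^j\rfloor$, $j\ge1$. The intervals $(m,3m]$ are disjoint. Let $X_m=\sum_{m<s\le3m}p_{s,i}$, so that arm $i$ contributes at least $\Delta\sum_mX_m$ to the regret.

*Step 1: one interval.* Put $M_m=4(B+3\Delta m)$ and $h_m=\lceil4M_m\rceil$. Suppose $h_m\le m$, and let $V_m$ be the corresponding $V$. For each $t\in(2m,3m]$, the left side of (5) is at most $M_m/4$. So either the first sum in (5) is at least $M_m/4$, or the second is at least $1/12$. In both cases
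$$\sum_{a<m}\Big(\frac{4\varepsilon_a}{M_m}+12F(a)\varepsilon_a^2\Big)p_{t-a,i}\ge1.$$
Summing over $t$ and using (6) gives $X_m(4+12M_m^2/V_m)\ge m$. Lemma 6 gives $V_m\le384B^2\le24M_m^2$. Hence
$$X_m\ge\frac{m\,V_m}{108M_m^2}. \tag{7}$$

*Step 2: assigning each $a$ to an interval.* For an integer $a\in[500B,T/12]$, let $m=m(a)$ be the smallest grid value exceeding
$$m^*=\min\{T/12,\ a\vee(B/\Delta)\}.$$
Then $a<m\le3m^*+2\le4m^*$. Because $\Delta\le\frac1{400}$,
$$h_m\le17B+192\,(\Delta a\vee B)\le a.$$
Thus (7) applies, and $1/F(a)$ is one of the terms of $V_m$. The choice of $m$ also gives
$$B+\Delta m\le5(B+\Delta a),\qquad\frac{\Delta m}{B+\Delta m}\ge\frac1{12}\cdot\frac{\Delta T}{B+\Delta T}.$$
Counting each $a$ only in the interval $m(a)$, we obtain
$$\Delta\sum_mX_m=\Omega\Big(\frac{\Delta T}{B+\Delta T}\sum_{500B\le a\le T/12}\frac1{(B+\Delta a)F(a)}\Big). \tag{8}$$

*Step 3: completing the sum.* Let $B'=1000B\le T/12$ and $f(a)=1/\big((B'+\Delta a)F(a\vee B')\big)$. The function $f$ is nonincreasing and varies by a factor of at most two on $[0,B']$. Therefore
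$$\sum_{a<T}f(a)\le12\sum_{a\le T/12}f(a)\le36\sum_{500B\le a\le T/12}f(a).$$
Each summand in (8) is at least $f(a)$, so (8) is $\Omega(P(\Delta,B'))$. Summing over $i$ proves the claim. ∎

**Proof of Theorem 2(b).** Let $t=\tau(K/(48\Delta^2))$. Compare the environment in which all means are $\frac12+\Delta$ with each instance in $\mathcal E_\Delta$. As in Lemma 9, the $K$ divergences between the views available before round $t$ sum to at most $6\Delta^2N(t-1)\le K/8$.

By Pinsker's and Jensen's inequalities, in each round $s\le t$ the best arm is played with probability at most $\frac1K+\frac14\le\frac34$, on average over $\mathcal E_\Delta$. The average regret is thus at least $\Delta t/4$. By (1), this is at least $\Delta\,\tau(K/\Delta^2)/192$. ∎

### 5.4 Separation of the Two Regimes

Part (a) of Theorem 4 is proved in Appendix C.

For part (b), we have $\tau(n)\le d+\lceil n\rceil$. Lemma 8 with zero rates gives regret
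$$O(U)=O(\Delta dL+L/\Delta)=O(T^{1/4+\alpha}L).$$

For part (c), take $B=\lceil T^{1/2+\alpha}/2000\rceil$ and $B'=1000B$. For large $T$ we have $B'<d\le\Delta T$, so $F(B')=q$ and
$$P(\Delta,B')\ge\frac12\sum_{a<B'}\frac1{2B'q}=\frac1{4q}.$$
Theorem 2(a) now gives regret $\Omega(T^{1/2-6\alpha})$. ∎

## 6 Discussion

Under random delays, the number of outstanding observations does not determine the best-of-both-worlds regret. Robustness has a separate price, which depends on how much feedback arrives within the time allowed by the adversarial budget.

Three limitations remain.

- The upper bound loses $\sqrt{\log T}$ in the adversarial regime and $\log T$ in the stochastic regime. Without delays it gives $\sum_i\log^2T/\Delta_i$, which is weaker than the best known bound.
- The monitoring term is matched arm by arm, but the identification term $U$ is matched only for equal gaps.
- The distribution in Theorem 4 depends on $T$. This is necessary for a polynomial separation, because for a fixed distribution that ever returns feedback, $F(B)$ in (3) is eventually bounded away from zero.

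## A Proof of the Monitoring Lemma

We use Freedman's (1975) inequality in the following form. Suppose martingale differences are bounded in absolute value by $v$, and their conditional variances sum to at most $V$. Then, with probability at least $1-\delta$, their sum has absolute value at most $\sqrt{2V\log(2/\delta)}+v\log(2/\delta)$. We always take $\delta$ to be a fixed negative power of $T$.

Let $\mathbb E_s$ denote conditioning on all losses, actions and delays of rounds before $s$. In this appendix, the constants in $O(\cdot)$ do not depend on $C$.

We may assume $T\ge2H$. Lemma 6 and $W_T\ge H/F(H)$ give
$$KW_T=O\Big(\frac{H^2}{C^2L}\Big),\qquad\frac K{F(H)}=O\Big(\frac H{C^2L}\Big). \tag{9}$$

**Estimation of $F$.** Let $t\ge2H$, $m=\lfloor t/2\rfloor$ and $H\le a\le m$. By (9), $mF(a)\ge HF(H)=\Omega(C^2L)$. Apply Freedman's inequality to the binomial counts. For an absolute constant $c$ and large $C$, with probability $1-O(1/T)$, all such $t$ and $a$ satisfy
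$$\Big|\frac{F(a)}{\hat F_t(a)}-1\Big|\le\xi_{t,a}:=c\sqrt{\frac L{mF(a)}}\le\frac12. \tag{10}$$
The terms of $W_t$ are nonincreasing and $m\ge(t+1)/4$. So (10) implies $W_{t+1}/8\le\hat W_t\le2W_{t+1}$.

**An idealized statistic.** Fix $t$, $i$, and one of the $O(L)$ possible values $\gamma$ of $\gamma_i$. Note that $\gamma\le1$. Put $Z_s=H+\gamma s$ and $Z=Z_t$. Sums below run over $2H<s\le t-Z$. For these $s$ we have $a_s\ge H\vee(Z/3)$ and $Z_s\le2s$.

Define the deterministic numbers
$$\underline x_s=\min\Big\{\frac1{2K},\ \frac{C^2LW_s}{8Z_s^{3/2}(\gamma s)^{1/2}}\Big\},\qquad v_s=\frac1{F(a_s)\,\underline x_s}.$$
If (10) holds and $\gamma_i=\gamma$ at time $t$, then $x_{s,i}\ge\underline x_s$ for all these $s$. Indeed, in round $s$ the arm was either active or sampled at rate (2) with this $\gamma$. Let
$$X_s=\mathbb 1(x_{s,i}\ge\underline x_s)\,\frac{\mathbb 1(d_s\le a_s)}{F(a_s)}\,\hat r_{s,i}.$$
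Then $|X_s|\le v_s$ and $\mathbb E_s|X_s|\le2$, so $\mathbb E_sX_s^2\le2v_s$. When $x_{s,i}\ge\underline x_s$, we have $\mathbb E_sX_s=\langle x_s,\bar\ell_s\rangle-\bar\ell_{s,i}$.

**Range and variance.** Monotonicity of $F$ gives
$$F(a_s)W_s\ge\min\{s,a_s\},\qquad\sum_{s>m}\frac1{F(a_s)}\le W_{m+1},\qquad\sum_s\frac1{F(a_s)}\le2W_T. \tag{11}$$
We also have
$$v_s\le\frac{2K}{F(a_s)}+\frac{8u_s}{C^2L},\qquad\text{where }u_s=\frac{Z_s^{3/2}(\gamma s)^{1/2}}{F(a_s)W_s}.$$
The first part of (11) gives $u_s\le Z_s^2/\min\{s,a_s\}\le3Z$.

For $s\le m$ we have $a_s=m$, so
$$\sum_{s\le m}u_s\le Z^{3/2}\sum_{s\le m}\sqrt{\gamma/s}\le2Z^2.$$
For $s>m$ we have $W_s\ge W_{m+1}$, so the second part of (11) gives $\sum_{s>m}u_s\le Z^2$. Together with (9), this shows
$$\max_sv_s=O\Big(\frac Z{C^2L}\Big),\qquad\sum_sv_s=O\Big(\frac{Z^2}{C^2L}\Big).$$

**Conclusion.** Apply Freedman's inequality twice, with a union bound over $t$, $i$ and $\gamma$. With probability $1-O(1/T)$,
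$$\Big|\sum_s(X_s-\mathbb E_sX_s)\Big|=O(Z/C),\qquad\sum_s\xi_{t,a_s}|X_s|\le2\sum_s\xi_{t,a_s}+O(Z/C).$$
By Cauchy–Schwarz, (11) and (9), we have $\sum_s\xi_{t,a_s}=O(\sqrt{LW_T})=O(H/C)$.

For the realized value of $\gamma_i$, (10) gives $|\hat R_{t,i}-\sum_sX_s|\le\sum_s\xi_{t,a_s}|X_s|$. At most $2H+Z+1$ rounds are omitted from the statistic, and each changes $R_{t,i}$ by at most one. Hence
$$|\hat R_{t,i}-R_{t,i}|\le3Z+1+O(Z/C)\le4Z$$
for large $C$. ∎

## B Proof of the Elimination Lemma

The rounds used to form $\hat\mu_i$ in phase $r$ are determined by earlier phases, the delays and the random bits. They do not depend on the losses of phase $r$. Hoeffding's inequality and a union bound thus give $|\hat\mu_i-\mu_i|\le2^{-r}/16$ for all completed phases and active arms, with probability $1-O(1/T)$.

On this event the best arm is never removed. An arm removed in phase $r$ has $\Delta_i>2^{-r}/8$, and a surviving arm has $\Delta_i\le\frac38\,2^{-r}$. By induction, all arms active in phase $r$ have $\Delta_i\le2^{-r}$. This proves the bounds on $\gamma_i$.

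It also shows that in phase $r$ each active arm is played with conditional probability at least $1/(2k_r)$. While the phase lasts, the number of observations of that arm received in its first $t$ rounds therefore dominates a sum of independent Bernoulli variables with total mean $N(t)/(2k_r)$.

Take $t=j\,\tau(k_r4^rL)$ for a large constant integer $j$. Either $t\ge T$, or this mean is at least $j4^rL/2$. In the second case a Chernoff bound gives $n_r$ observations with probability at least $1-T^{-5}$. So, with probability $1-O(1/T)$, every phase $r$ lasts $O(\tau(k_r4^rL))$ rounds.

In each such round the active arms contribute at most $\min\{2^{-r},\Delta_{\max}\}$, and they contribute nothing if $2^{-r}<\Delta_{\min}$. Summing over $r$ gives $O(U)$. The argument is unchanged if the rates are zero. ∎

## C An Adversarial Algorithm for Theorem 4

The fast observations give an unbiased but noisy estimate of the current loss difference between the arms. A nonlinear response to this estimate would be biased in every round. We therefore respond linearly and occasionally move the point of linearization. The slope is steep enough that each move is preceded by a gain from following the trend, and this gain pays for the errors. Gains of this kind are familiar from Kapralov and Panigrahy (2011).

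Throughout, $o(\cdot)$ refers to $T\to\infty$ with $\alpha$ fixed, uniformly over rounds and loss sequences.

**The algorithm.** Let $b=\sqrt T$ and $g_t=\ell_{t,1}-\ell_{t,2}$. Define
$$\hat g_t=\frac{\ell_{t,1}\mathbb 1(I_t=1)}{x_{t,1}}-\frac{\ell_{t,2}\mathbb 1(I_t=2)}{x_{t,2}},\qquad\zeta_t=\hat g_t\Big(\frac{\mathbb 1(d_t=0)}q-1\Big),$$
$$G_t=\sum_{1\le s<t}\hat g_s,\qquad e_t=\sum_{1\vee(t-d)\le s<t}\zeta_s,\qquad\hat G_t=G_t+e_t.$$
The value $\hat G_t$ is known before round $t$, because among the last $d$ rounds it involves only those with zero delay.

Maintain an anchor $z_t$ with scale $S_t=b+|z_t|$, starting from $z_1=0$. Keep $z_t=z_{t-1}$ if $|\hat G_t-z_{t-1}|\le S_{t-1}/16$. Otherwise *reset* to $z_t=\hat G_t$. Play
$$x_{t,2}=\frac{1+(1-1/T)\,y_t}2,\qquad y_t=\frac{z_t}{S_t}+\kappa_t(\hat G_t-z_t),\qquad\kappa_t=\frac{8b}{S_t^2}.$$

We have $|y_t|\le1-b/(2S_t)$. So each arm has probability at least $\frac b{4S_t}\vee\frac1{2T}$, which gives $|\hat g_t|\le4S_t/b$ and $\mathbb E_t\hat g_t^2\le8S_t/b$. A direct computation gives
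$$2\,\overline{Reg}_T\le\Big|\sum_tg_t\Big|-\mathbb E\sum_ty_tg_t+1. \tag{12}$$

**Size of the errors.** Both $\zeta_s$ and $\hat g_s-g_s$ are martingale differences whose range and conditional variance are $O(S_s/(bq))$. Apply Freedman's inequality after multiplying them by $\mathbb 1(S_s\le2^jb)$, for each of the $O(L)$ relevant values of $j$. With probability at least $1-T^{-6}$, every interval $J$ of at most $d$ rounds satisfies
$$\Big|\sum_{s\in J}\zeta_s\Big|\vee\Big|\sum_{s\in J}(\hat g_s-g_s)\Big|\le\theta\max_{s\in J}S_s,\qquad\theta=O\Big(\sqrt{\frac{Ld}{b^2q}}+\frac L{bq}\Big).$$
Here $\theta=O(LT^{-5\alpha/2})=o(b^2/d^2)$. We work on this event.

Let $Y_t=b+d+|G_t|$. We show by induction that $S_t\le2Y_t$ for $t\le T+1$. Suppose this holds before round $t$, and let $Y'$ be the maximum of $Y_s$ over rounds in $[t-d,t]$. For any $s$ in that window,
$$Y'\le Y_s+d+2\theta Y'\le2Y_s+2\theta Y',$$
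so $Y'\le3Y_s$. It follows that $|e_t|\le6\theta Y_t$, and hence $S_t\le\frac{16}{15}(b+|\hat G_t|)\le2Y_t$. This completes the induction.

Conversely, $Y_t\le d+\frac{17}{16}S_t+6\theta Y_t$, so $Y_t=O(S_td/b)$. Therefore
$$|e_{t'}|\le18\,\theta Y_t=o(S_t\,b/d)\qquad\text{whenever }t\le t'\le\min\{t+d,T+1\}. \tag{13}$$

**One anchor.** Consider the convex function $\Phi(z)=|z|-b\log(1+|z|/b)$. It has $\Phi'(z)=z/(b+|z|)$ and $\Phi''(z)=b/(b+|z|)^2$.

Let $t_0\le t<t_1$ be a maximal run of rounds with the same anchor $z=\hat G_{t_0}$, scale $S$ and slope $\kappa$. Put $u=G_{t_0}-z$ and $v=G_{t_1}-z$. By (13) and $|\hat g_t|=o(S)$, we have $u=o(S)$ and $|v|\le S/16+o(S)$. If the run ends in a reset, we also have $|v|\ge S/16-o(S)$.

Let $\bar y_t=y_t-\kappa_te_t$, which equals $\Phi'(z)+\kappa(G_t-z)$ on this run. Telescoping gives
$$\sum_{t_0\le t<t_1}\Big(\bar y_t\hat g_t+\frac\kappa2\hat g_t^2\Big)=\Phi'(z)(v-u)+\frac\kappa2(v^2-u^2)\ \ge\ \Phi(G_{t_1})-\Phi(G_{t_0})+\frac\kappa4v^2-\frac\kappa2u^2.$$
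The inequality uses convexity and the bound $\Phi''\le\kappa/2$ within distance $S/2$ of $z$. The surplus $\frac\kappa4v^2-\frac\kappa2u^2$ is at least $b/128-o(b)$ for a run ending in a reset. For the final run it is at least $-o(b)$.

**Dependence between slope and noise.** Set $\kappa_s=\kappa_1$ for $s\le0$. A reset at $t_1$ leaves the scale at least $S/2$, so it changes the slope by at most $3\kappa$. This change enters $\kappa_t-\kappa_{t-d}$ only for $t_1\le t<t_1+d$. By (13) applied at $t_1-1$, its contribution to $\sum_t|\kappa_t-\kappa_{t-d}|\,|e_t|$ is at most
$$3\kappa d\cdot o(Sb/d)=o(b).$$
The surplus of the run covers this. Summing over runs, for large $T$,
$$\Xi:=\sum_{t=1}^T\Big(\bar y_t\hat g_t+(\kappa_t-\kappa_{t-d})e_tg_t+\frac{\kappa_t}2\hat g_t^2\Big)\ \ge\ \Phi(G_{T+1})-b. \tag{14}$$

**Expectations.** Since $|\hat g_t|\le2T$, both sides of (14) are always $O(T^5)$ in absolute value. So (14) holds in expectation up to an additive $O(1)$.

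The variable $\bar y_t$ is determined by the rounds before $t$, so $\mathbb E[\bar y_t\hat g_t]=\mathbb E[\bar y_tg_t]$. The slope $\kappa_{t-d}$ is determined before any round appearing in $e_t$, and $g_t$ is deterministic, so $\mathbb E[\kappa_{t-d}e_tg_t]=0$. Finally, $\mathbb E_t[\kappa_t\hat g_t^2/2]\le32/b$. Hence
$$\mathbb E\,\Xi\le\mathbb E\sum_ty_tg_t+32T/b.$$
By Jensen's inequality,
$$\mathbb E\,\Phi(G_{T+1})\ge\Big|\sum_tg_t\Big|-b\log(1+T).$$
Combining these with (12) and (14) gives $\overline{Reg}_T=O(b\log T+T/b)=O(\sqrt T\log T)$. ∎

## D Proofs of the Corollaries

**Corollary 3.** The lower bound combines the two parts of Theorem 2. For the upper bound, (1) and $\Delta\ge1/T$ give
$$U\le\Delta\,\tau(K/\Delta^2)\sum_{r\ge0:\ 2^{-r}\ge\Delta}\lceil4^r\Delta^2L\rceil=O\big(L\,\Delta\,\tau(K/\Delta^2)\big).$$
Now apply Theorem 1. ∎

**Corollary 5.** On every fixed loss sequence with constant delay $d$, the algorithm of Zimmert and Seldin (2020) has regret $O(\sqrt{KT}+\sqrt{dT\log K})$. Feed it the value $\ell_{t,I_t}\mathbb 1(d_t\le d)$ at the end of round $t+d$. Conditionally on the delays, it faces a fixed loss sequence with constant delay.

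Since $I_t$ is independent of $d_t$, its expected regret against any arm on the modified losses is $F(d)$ times that on the true losses. It is therefore $B$-robust for some $B\ge d$ with
$$B=O\Big(q^{-1}\sqrt{(K+d\log K)T}\Big).$$

Use it as $\mathcal A$ in Theorem 1. From $\tau(n)\le d+\lceil n/q\rceil$ and $\sum_{r:\,2^{-r}\ge\Delta_{\min}}k_r2^r\le4\sum_{i\ne i^*}1/\Delta_i$, we get
$$U=O\Big(d+\sum_{i\ne i^*}\frac L{q\Delta_i}\Big).$$
By (3), $P(\Delta_i,1000B)=O(L/(q\Delta_i))$. Both claimed bounds follow. ∎
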